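\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,braket,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exponential suppression of both bit and phase flips\\ via quadratic engineered dissipation on three modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
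\maketitle

\begin{abstract}
Two-photon dissipation suppresses the bit flips of a cat qubit exponentially in the photon number, but leaves its phase flips unprotected. Autonomous schemes that aim to suppress both errors exponentially have used non-polynomial operators, time-dependent control, a growing degree of nonlinearity, or a growing number of modes. We show that none of these is necessary. We give three time-independent jump operators of degree two, acting on three bosonic modes, that store an ideally encoded qubit for time $t$ with diamond-norm error at most $(1+t)e^{-cn}$. Here $n$ is a large even integer, the code states contain $\Or(n)$ photons on average, and one of the three engineered rates must be at least of order $n^2$. The bound holds under photon loss and gain on all modes, at rates below a threshold independent of $n$. It also survives every further polynomial perturbation of degree $d$ whose strength is a small multiple of $n^{-d}$. The construction uses a strongly damped mode to make the protected bits of two cat qubits anticommute, so that they become the two Pauli operators of one qubit. The proof rests on an adiabatic estimate with exponentially large weights. We also discuss a possible implementation by three-wave mixing.
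\end{abstract}

\section{Introduction}

Engineered dissipation can confine a bosonic system to a chosen subspace without measurements or feedback. The jump operators that are easiest to build are polynomials of low degree in the creation and annihilation operators, because they arise from low-order wave mixing. It is therefore a basic question how much protection such operators can provide.

The main example is the cat code, stabilized by $b^2-\alpha^2$ \cite{Mirrahimi}. Its convergence to the code space was studied by Azouit, Sarlette and Rouchon \cite{Azouit}. M\"obus, Bluhm, Gefen, Tong, Werner and Rouz\'e \cite{Source} proved a quantitative adiabatic theorem for unbounded generators. It shows that polynomial dissipation of strength $\gamma$ and sufficiently high degree replaces a polynomial Hamiltonian by its compression to the code space, up to an error $\Or((1+t)/\gamma)$. They used it to learn Hamiltonians and to justify gates on cat qubits. Both applications work because polynomials distinguish the coherent states that span the code. For the same reason, the environment can dephase these states. Liang and Robin \cite{LiangRobin} recently proved that the bit-flip rate under weak photon loss is exponentially small in $|\alpha|^2$. The phase-flip rate, however, grows with $|\alpha|^2$.

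Several approaches address the remaining error. Pair-cat and squeezed-cat codes \cite{PairCat,Xu} reduce it, but not exponentially at fixed degree. General autonomous decoders reach an order of suppression set by the code distance, with dissipators that become more complex as the distance grows \cite{Lebreuilly,Shtanko}. Concatenation and lattice constructions use a growing number of modes \cite{Guillaud,Lieu}. The Gottesman--Kitaev--Preskill (GKP) code \cite{GKP} treats both errors alike. Proposals for stabilizing it use operators that are periodic in the quadratures \cite{Sellem,Nathan,Robin}, or timed interactions with an ancilla \cite{Puri,Weigand}. An exponentially long lifetime for a periodic Hamiltonian coupled to a bath was derived in \cite{Cheung}.

In this work we show that quadratic jump operators on three modes suppress both errors exponentially. Two of the operators are ordinary two-photon dissipators. The third ties the position and momentum of an auxiliary mode to the photon numbers of the two cats. The resulting geometric phase makes the protected bits of the two cats anticommute. To our knowledge, this is the first time-independent polynomial Lindbladian of fixed degree on a fixed number of modes shown to protect a full qubit exponentially well.

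The construction draws on known ideas: number-dependent displacements and their geometric phases \cite{LangFirsov,Sorensen,Weigand}, the phase-space lattice of the GKP code, and encodings into subsystems \cite{KLV}. Its analysis needs more than an adiabatic theorem in trace norm, since an error $\Or(t/\gamma)$ would hide the exponential suppression. We instead eliminate the auxiliary mode inside a Lyapunov function made from the first $\Theta(n)$ powers of the cat jump operator. The first power alone gives the Lyapunov function of \cite{Azouit}. In this setting a small \emph{relative} adiabatic error suffices, and the degree of the dissipation need not grow with that of the noise.

\section{Main results}

\paragraph{Setting}
We consider three modes with annihilation operators $b_0,b_1,b_2$, number operators $N_j=b_j^\dagger b_j$ and positions $x_j=(b_j+b_j^\dagger)/\sqrt2$. For the auxiliary mode we write $b_0=(x+ip)/\sqrt2$. We use $\cL[L](\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and $\Re T=(T+T^\dagger)/2$. Let $n$ be an even positive integer, and set $J_j=N_j-n$ and $\alpha^2=e^{\pi}n$. The engineered jump operators are
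\begin{equation}\label{eq:jumps}
L_0=b_0-\sqrt{\pi/2}\,(J_1+iJ_2),\qquad L_1=b_1^2-\alpha^2,\qquad L_2=b_2^2-\alpha^2 .
\end{equation}

\begin{defn}[Noisy generator]\label{def:gen}
We consider generators
\[
\cG=\gamma\cL[L_0]+\cL[L_1]+\cL[L_2]+\cK+\cE .
\]
The term $\cK$ describes loss and gain on all modes and dephasing of the cat modes, with non-negative rates:
\[
\cK=\sum_{j=0}^2\big(\kappa_j^-\cL[b_j]+\kappa_j^+\cL[b_j^\dagger]\big)+\sum_{j=1}^2\kappa_j^\phi\cL[N_j].
\]
The term $\cE$ is any map $\cE(\rho)=\sum_i z_iO_i\rho O_i'$, with monomials $O_i,O_i'$ in the $b_j,b_j^\dagger$, for which $\cG$ has Lindblad form with a polynomial Hamiltonian and finitely many polynomial jump operators. Its degree is $\max_i(\deg O_i+\deg O_i')$, and its strength is $\|\cE\|=\sum_i|z_i|$.
\end{defn}

Thus $\cE$ may contain an unknown Hamiltonian, dephasing of mode $0$, correlated multi-photon noise, and errors in the coefficients of \eqref{eq:jumps}.

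We write $e^{t\cG}$ for any strongly continuous semigroup of completely positive, trace non-increasing maps whose generator agrees with $\cG$ on $\ket\psi\!\bra\varphi$ for all Schwartz vectors $\psi,\varphi$. Such a semigroup always exists (Appendix~\ref{app:exist}). Our bounds hold for each of them, so no assumption of essential self-adjointness is needed.

\paragraph{The logical qubit}
Define
\begin{equation}\label{eq:logical}
\bar Z=\sgn\Re\big(e^{i\sqrt\pi p}\,b_1\big),\qquad \bar X=\sgn\Re\big(e^{-i\sqrt\pi x}\,b_2\big),\qquad \bar Y=i\bar X\bar Z,\qquad \bar I=I .
\end{equation}
By Lemma~\ref{lem:frame}, $\bar X$ and $\bar Z$ are anticommuting self-adjoint unitaries. They therefore split off a qubit as a tensor factor of the Hilbert space. The reduced state of this qubit is
\[
\mathcal D(\rho)=\frac12\sum_{\Sigma\in\{I,X,Y,Z\}}\tr[\bar\Sigma\rho]\,\Sigma .
\]
Each of $\bar X$ and $\bar Z$ can be measured by two homodyne detections, where the first outcome sets the angle of the second.

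Let $\beta=\sqrt n$, let $\ket{\pm\beta}$ be coherent states, and let $\ket{\mathrm{cat}_\pm}\propto\ket\beta\pm\ket{-\beta}$ be normalized. With
\[
U=e^{-i\sqrt\pi J_1p}\,e^{i\sqrt\pi J_2x},
\]
we define a four-dimensional space $\cC$ and an encoding isometry $V:\mathbb C^2\to\cC$ by
\[
\cC=U\operatorname{span}\{\ket0\ket{\pm\beta}\ket{\pm\beta}\},\qquad V\ket\pm=U\ket0\ket{\mathrm{cat}_\pm}\ket\beta .
\]
The two signs in the definition of $\cC$ are independent.

\paragraph{Exponential protection}
Our main result bounds all logical errors at once.

\begin{thm}\label{thm:main}
There are absolute constants $c,C,\kappa_*,\gamma_*>0$, and for each $d$ constants $\varepsilon_d,n_d>0$, with the following property. Let $n\ge n_d$ be even and $\gamma\ge\gamma_*n^2$. Assume that all rates in $\cK$ are at most $\kappa_*$, and that $\cE$ has degree at most $d$ and $\|\cE\|\le\varepsilon_dn^{-d}$. Then for all $t\ge0$:
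\begin{itemize}
\item[(i)] For every state $\rho$ supported on $\cC$ and every $\Sigma\in\{I,X,Y,Z\}$,
\[
\big|\tr[\bar\Sigma\,e^{t\cG}(\rho)]-\tr[\bar\Sigma\rho]\big|\le(1+t)e^{-cn}.
\]
\item[(ii)] The logical channel satisfies
\[
\big\|\mathcal D\circ e^{t\cG}(V\cdot V^\dagger)-\operatorname{id}\big\|_\diamond\le(1+t)e^{-cn}.
\]
\item[(iii)] For $\rho$ as in (i), $e^{t\cG}(\rho)$ is within $(1+t)e^{-n}$ in trace norm of a subnormalized state whose mean total photon number is at most $Cn^2$. If $\gamma\ge\gamma_*n^4$, this number is at most $Cn$.
\end{itemize}
\end{thm}

In particular, the qubit survives for an exponentially long time while each cat mode loses photons at a total rate of order $n$. We can also fix the noise and choose $n$ according to the largest available engineered rate $\Gamma$.

\begin{cor}\label{cor:strength}
Consider the generator $\Gamma\cL[L_0]+\frac{\Gamma}{\gamma_*n^2}(\cL[L_1]+\cL[L_2])+\mathcal N$, where $\mathcal N$ is a fixed Lindbladian. For all large $\Gamma$ there is an $n$ for which the error in Theorem~\ref{thm:main}(ii) is at most
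\begin{itemize}
\item[(a)] $(1+\kappa t)\exp(-c'\sqrt{\Gamma/\kappa})$, if $\mathcal N$ has the form $\cK$ with rates at most $\kappa$;
\item[(b)] $(1+t)\exp(-c'\,\Gamma^{1/(d+2)})$, if $\mathcal N$ is any polynomial Lindbladian of degree $d$.
\end{itemize}
The constant $c'>0$ is absolute in (a), and depends on $d$ and $\|\mathcal N\|$ in (b).
\end{cor}

\begin{proof}
Rescale time by $g=\Gamma/(\gamma_*n^2)$. Take the largest even $n$ with $\kappa/g\le\kappa_*$ in case (a), and with $\|\mathcal N\|/g\le\varepsilon_dn^{-d}$ in case (b). Theorem~\ref{thm:main} gives the error $(1+gt)e^{-cn}$. Decreasing the constant in the exponent absorbs the factor $g/\kappa$, respectively $g$.
\end{proof}

\paragraph{Comparison with cat-type dissipation}
The cat jump operators $b^r-\alpha^r$ and the operators $b^r(b-\alpha)$ of \cite{Source} contain no creation operators. The next observation shows that photon loss always acts non-trivially on a qubit stored in the kernel of such operators, whatever the degree and the number of modes. This motivates the number operators in $L_0$.

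\begin{prop}\label{prop:nogo}
Let $\cC'\neq0$ be the common kernel of a family of polynomials in $b_1,\dots,b_m$, and assume that it is finite-dimensional and consists of Schwartz vectors. Let $X',Z'$ be anticommuting self-adjoint unitaries on $\cC'$. Then one of them has a unit eigenvector $\varphi$ with $\sum_i\|P'b_i\varphi\|^2\ge1/8$, where $P'$ projects onto its other eigenspace. That is, loss at rate $\kappa$ flips the logical value of $\varphi$ at rate at least $\kappa/8$.
\end{prop}

\begin{proof}
The $b_i$ commute and preserve $\cC'$. Hence $\cC'$ contains a joint eigenvector, which is a coherent state $\ket z$. Since $\braket{z|X'|z}^2+\braket{z|Z'|z}^2\le1$, one of the two operators, say $\Sigma=P_+-P_-$, has $\braket{z|\Sigma|z}^2\le1/2$. From $\sum_i(b_i-z_i)^\dagger(b_i-z_i)\ge I-\ket z\!\bra z$ we get
\[
\frac12\le\sum_i\big\|[b_i,\Sigma]\ket z\big\|^2=4\sum_i\Big(\big\|P_-b_iP_+\ket z\big\|^2+\big\|P_+b_iP_-\ket z\big\|^2\Big).
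\]
So one of the vectors $P_\pm\ket z$, once normalized, has the stated property.
\end{proof}

\section{The dressed frame}\label{sec:frame}

The mechanism becomes visible after conjugation by $U$. Write $\hat O=U^\dagger OU$, and let $\Pi_j=(-1)^{N_j}$.

\begin{lem}\label{lem:frame}
Let $u_1=\Pi_2e^{-i\sqrt\pi p}$ and $u_2=e^{i\sqrt\pi x}$. Then, for $j=1,2$,
\begin{gather*}
\hat b_0=b_0+\sqrt{\pi/2}\,(J_1+iJ_2),\qquad \hat b_j=u_jb_j,\qquad \hat L_0=b_0,\qquad \hat L_j=u_j^2b_j^2-\alpha^2,\\
U^\dagger\bar ZU=\sgn(x_1),\qquad U^\dagger\bar XU=\Pi_1\sgn(x_2).
\end{gather*}
\end{lem}

\begin{proof}
The two factors of $U$ are number-dependent translations, so $\hat x=x+\sqrt\pi J_1$ and $\hat p=p+\sqrt\pi J_2$. The identity $b_jf(N_j)=f(N_j+1)b_j$ gives $\hat b_2=e^{i\sqrt\pi x}b_2$ and
\[
\hat b_1=e^{-i\sqrt\pi J_2x}\,e^{-i\sqrt\pi p}b_1\,e^{i\sqrt\pi J_2x}=e^{-i\pi J_2}e^{-i\sqrt\pi p}b_1 .
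\]
Since $n$ is even, $e^{\pm i\pi J_j}=\Pi_j$. It follows that $e^{i\sqrt\pi\hat p}\,\hat b_1=b_1$ and $e^{-i\sqrt\pi\hat x}\,\hat b_2=\Pi_1b_2$, which gives the last two identities.
\end{proof}

Since $\Pi_1$ anticommutes with $\sgn(x_1)$, the operators $\bar X$ and $\bar Z$ anticommute.

The lemma suggests the following picture. For large $\gamma$, the dressed mode $0$ stays near its vacuum. The unitaries $u_j^2$ act on this mode alone, and
\begin{equation}\label{eq:DW}
\braket{0|u_j^2|0}=e^{-\pi}.
\end{equation}
Each of the other two modes therefore behaves as a cat qubit with jump operator
\[
M_j=b_j^2-e^{-\pi}\alpha^2=b_j^2-n .
\]
A photon lost from mode $1$ flips the parity $\Pi_1$, which for an ordinary cat qubit would be a phase flip. Here $\hat b_1$ also contains $\Pi_2$, so the same event flips $\sgn(x_2)$, and the product $\Pi_1\sgn(x_2)$ is unchanged. A logical error of either type then requires one of the cats to cross the line $x_j=0$. The next section turns this picture into a proof.

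\section{Protecting the logical qubit}\label{sec:proof}

From now on we work in the dressed frame, and keep the symbols $\cG,\cK,\cE,\bar\Sigma,\rho$ for the conjugated objects. Thus
\[
\cG=\gamma\cL[b_0]+\cR+\cE,\qquad \cR=\cL[\hat L_1]+\cL[\hat L_2]+\cK,
\]
and $\rho$ is supported on $\operatorname{span}\{\ket0\ket{\pm\beta}\ket{\pm\beta}\}$. We assume the hypotheses of Theorem~\ref{thm:main} throughout. A star denotes the Heisenberg picture, and $\|O\|_\sigma=\tr[O^\dagger O\sigma]^{1/2}$ for $\sigma\ge0$.

Constants $C$ are absolute, and constants $C_d$ depend only on $d$. We fix absolute constants in the order $\Lambda$, $\delta$, $\kappa_*\le1$, $\gamma_*$. After that we take $\varepsilon_d\le1$ small and $n_d$ large.

\subsection{Reduction to finite dimensions}

We first record how operators scale with $n$. Let $D(\xi)$ be the displacement operator of mode $0$.

\begin{defn}[Order of an operator]
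An $n$-dependent operator belongs to $\cA_q$ if it is a sum of boundedly many terms $zD(\xi)\Pi\,\mathsf m$ of the following form. The factor $\Pi$ is one of $I,\Pi_1,\Pi_2,\Pi_1\Pi_2$. The factor $\mathsf m$ is a product of $l_0$ creation or annihilation operators of mode $0$ and $l$ such operators of modes $1,2$. The numbers $|\xi|$, $l_0$, $l$ and $|z|\,n^{l_0+l/2-q}$ are bounded independently of $n$.
\end{defn}

Moving $D(\xi)$ past $b_0$ only shifts $b_0$ by a constant. Hence $\cA_q$ is closed under adjoints, and $\cA_q\cA_{q'}\subset\cA_{q+q'}$. All $\hat b_j$ and all jump operators of $\cR$ belong to $\cA_1$, with absolute bounds.

Let $P$ be the projection onto
\[
N_0\le(\Lambda n)^2,\qquad N_1\le\Lambda n,\qquad N_2\le\Lambda n,
\]
where $\Lambda$ is a positive integer. Define $\sigma(t)$ and the residual $r(t)$ by
\[
\dot\sigma=P\cG(\sigma)P=\cG(\sigma)-r,\qquad\sigma(0)=P\rho P .
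\]
This is a finite-dimensional linear equation.

\begin{prop}[Truncation]\label{prop:trunc}
For a suitable absolute constant $\Lambda$ and all $t\ge0$, we have $\sigma(t)\ge0$, $\tr\sigma(t)\le1$, and
\[
\tr[N_0\sigma(t)]\le\frac{\gamma_*n^2}{\gamma},\qquad\|(N_0+1)r(t)\|_1\le e^{-n},\qquad\|e^{t\cG}(\rho)-\sigma(t)\|_1\le(1+t)e^{-n}.
\]
\end{prop}

The proof is in Appendix~\ref{app:trunc}.

\subsection{Confinement of the two cats}

The main estimate says that both cats avoid the line $x_j=0$ at all times. Let $\chi_j$ be the projection onto $|x_j|\le1$.

\begin{prop}[Confinement]\label{prop:conf}
There is an absolute constant $\delta\in(0,1)$ such that $\|\chi_j\|_{\sigma(t)}\le e^{-\delta n/2}$ for $j=1,2$ and all $t\ge0$.
\end{prop}

The proof, in Appendix~\ref{app:conf}, uses $K=\lfloor\delta n\rfloor$, $R=n/8$ and the weights
\begin{equation}\label{eq:WS}
W_j=\sum_{k=0}^KR^{-2k}M_j^{\dagger k}M_j^k,\qquad S_j=\sum_{k=0}^K(k+1)R^{-2k}M_j^{\dagger k}(N_j+1)M_j^k .
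\end{equation}
The weight $W_j$ has expectation one on the cat states and is exponentially large near $x_j=0$. The ideal dissipator $\cL[M_j]$ decreases it at a rate given by $S_j$. The error made in replacing $u_j^2$ by its vacuum expectation is controlled by $N_0S_j$, and this quantity is damped at rate $\gamma$. Adding a multiple of $N_0S_j/\gamma$ to $W_j$ therefore gives a Lyapunov function for the full dynamics. This last step is an instance of the corrector method of averaging theory.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a smooth odd function $f$ with $|f|\le1$ that agrees with $\sgn$ outside $[-1,1]$. Put
\[
\tilde Z=f(x_1),\qquad\tilde X=\Pi_1f(x_2),\qquad\tilde Y=i\tilde X\tilde Z,\qquad\tilde I=I .
\]
By Proposition~\ref{prop:conf},
\begin{equation}\label{eq:smooth}
\big|\tr[(\bar\Sigma-\tilde\Sigma)\sigma(t)]\big|\le2\big(\|\chi_1\|_{\sigma(t)}+\|\chi_2\|_{\sigma(t)}\big)\le4e^{-\delta n/2}.
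\end{equation}
Lemma~\ref{lem:frame} gives the exact relations
\begin{equation}\label{eq:comm}
[\hat b_1,\tilde Z]=\frac{u_1f'(x_1)}{\sqrt2},\qquad[\hat b_2,\tilde Z]=0,\qquad[\hat b_1,\tilde X]=0,\qquad[\hat b_2,\tilde X]=\frac{u_2\Pi_1f'(x_2)}{\sqrt2}.
\end{equation}
The third relation holds because $b_1$ anticommutes with $\Pi_1$ and $u_1$ anticommutes with $f(x_2)$. This is where the value $\sqrt{\pi/2}$ in \eqref{eq:jumps} is essential.

Call $Og$ a \emph{boundary term} of order $q$ if $O\in\cA_q$ and $g$ is either $f^{(i)}(x_j)$ with $i\ge1$, or $f^{(i)}(x_1)f^{(i')}(x_2)$ with $i+i'\ge1$. Such a $g$ vanishes unless $|x_1|\le1$ or $|x_2|\le1$. It commutes with mode $0$, and it commutes with the parities up to sign. Its commutators with $b_j$ and $b_j^\dagger$ are multiples of its derivatives. Hence the class of sums of boundary terms is closed under adjoints, and under multiplication from either side by elements of $\cA_{q'}$, which adds $q'$ to the order.

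The operator $b_0$ commutes with $\tilde\Sigma$, and $N_j=\hat b_j^\dagger\hat b_j$ for $j=1,2$. So \eqref{eq:comm} shows that, for $j=0,1,2$, the commutators of $\tilde\Sigma$ with $\hat b_j$ and $\hat b_j^\dagger$ are sums of boundary terms of order $1$.

Now $\cL[b_0]^*(\tilde\Sigma)=0$. Write $(\cR+\cE)(\rho)=\sum_iz_iO_i\rho O_i'$, where $O_i,O_i'$ are monomials in the $\hat b_j,\hat b_j^\dagger$ of total degree at most $d+4$, and $|z_i|\le Cn^2$. Since $\cG$ has Lindblad form, $\sum_iz_iO_i'O_i=0$. Therefore
\[
\cG^*(\tilde\Sigma)=\sum_iz_i\,O_i'\,[\tilde\Sigma,O_i],
\]
which is a sum of at most $C_d$ boundary terms of order $d+6$. For each of them, Lemma~\ref{lem:stable} with $\Theta=I$ and Proposition~\ref{prop:conf} give
\[
|\tr[Og\,\sigma]|\le\|O^\dagger\|_\sigma\|g\|_\sigma\le C_dn^{d+6}e^{-\delta n/2}.
\]
Including the residual, we obtain
\[
\Big|\frac{d}{dt}\tr[\tilde\Sigma\sigma(t)]\Big|\le C_dn^{d+6}e^{-\delta n/2}+e^{-n}.
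\]
We integrate, and apply \eqref{eq:smooth} and Proposition~\ref{prop:trunc} at times $0$ and $t$. For large $n$ this proves (i), with the bound $(1+t)e^{-\delta n/3}$.

For (ii), the Gaussian tail bound gives $\|(\sgn(x_j)\mp1)\ket{\pm\beta}\|\le2e^{-n}$, and $\braket{\beta|-\beta}=e^{-2n}$. By Lemma~\ref{lem:frame}, the operators \eqref{eq:logical} therefore satisfy $\|\bar\Sigma V-V\Sigma\|_\infty\le Ce^{-n}$. Together with (i), this shows that the logical channel moves every qubit state by at most $C(1+t)e^{-\delta n/3}$ in trace norm. For maps on a qubit, such a bound controls the diamond norm up to an absolute factor. So (i) and (ii) hold with $c=\delta/4$. Part (iii) is proved in Appendix~\ref{app:energy}.\qed

\section{Possible experimental realization}

A jump operator $L$ is usually produced by a coupling $g(a^\dagger L+L^\dagger a)$ to a rapidly decaying buffer mode $a$ \cite{Mirrahimi,Lescanne}. For $L_1$ and $L_2$ this is the standard two-photon exchange, with a drive larger by a factor $e^\pi\approx23$ than for an ordinary cat of the same size. For $L_0$, writing $a=(x_a+ip_a)/\sqrt2$, we have
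\[
a^\dagger L_0+L_0^\dagger a=(a^\dagger b_0+b_0^\dagger a)-\sqrt\pi\,(J_1x_a+J_2p_a).
\]
This consists of a beam splitter, a linear drive and two photon-pressure couplings, of the type considered in \cite{Weigand}. All interactions are thus at most cubic. The unitary $U$ is a product of two photon-pressure pulses and linear displacements.

These remarks are only a proposal. Theorem~\ref{thm:main} concerns the three-mode master equation, and does not cover the elimination of the buffers or faults during encoding and readout. Its constants are far from optimal, so it does not predict the performance at small $n$.

\section{Outlook}

We have shown that a strong noise bias is not a necessary feature of low-degree engineered dissipation. Three quadratic jump operators protect a whole qubit for a time exponential in the photon number, at polynomial cost in the engineered rates and in their calibration.

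Several questions remain. The dressed frame suggests that, for large $\gamma$ and weak noise, the true exponent equals the bit-flip exponent of an ordinary cat qubit. We have not proved this. Dephasing of the auxiliary mode and calibration errors enter our theorem through $\cE$, so they must be inverse-polynomially small in $n$, and the best powers are unknown. It would also be interesting to know whether one or two modes suffice, and whether the encoding admits gates with the same protection.

\begin{thebibliography}{99}\small
\bibitem{Mirrahimi} M.~Mirrahimi, Z.~Leghtas, V.~V.~Albert, S.~Touzard, R.~J.~Schoelkopf, L.~Jiang and M.~H.~Devoret. Dynamically protected cat-qubits: a new paradigm for universal quantum computation. \emph{New J. Phys.} 16, 045014, 2014.
\bibitem{Azouit} R.~Azouit, A.~Sarlette and P.~Rouchon. Well-posedness and convergence of the Lindblad master equation for a quantum harmonic oscillator with multi-photon drive and damping. \emph{ESAIM: COCV} 22, 1353, 2016.
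\bibitem{Source} T.~M\"obus, A.~Bluhm, T.~Gefen, Y.~Tong, A.~H.~Werner and C.~Rouz\'e. Heisenberg-limited Hamiltonian learning continuous variable systems via engineered dissipation. arXiv:2506.00606.
\bibitem{LiangRobin} R.~Liang and R.~Robin. Exponential suppression of bit-flip errors in dissipative cat qubits. arXiv:2611.01296.
\bibitem{PairCat} V.~V.~Albert, S.~O.~Mundhada, A.~Grimm, S.~Touzard, M.~H.~Devoret and L.~Jiang. Pair-cat codes: autonomous error-correction with low-order nonlinearity. arXiv:1801.05897.
\bibitem{Xu} Q.~Xu, G.~Zheng, Y.-X.~Wang, P.~Zoller, A.~A.~Clerk and L.~Jiang. Autonomous quantum error correction and fault-tolerant quantum computation with squeezed cat qubits. \emph{npj Quantum Inf.} 9, 78, 2023.
\bibitem{Lebreuilly} J.~Lebreuilly, K.~Noh, C.-H.~Wang, S.~M.~Girvin and L.~Jiang. Autonomous quantum error correction and quantum computation. arXiv:2103.05007.
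\bibitem{Shtanko} O.~Shtanko, Y.-J.~Liu, S.~Lieu, A.~V.~Gorshkov and V.~V.~Albert. Bounds on autonomous quantum error correction. arXiv:2308.16233.
\bibitem{Guillaud} J.~Guillaud and M.~Mirrahimi. Repetition cat qubits for fault-tolerant quantum computation. arXiv:1904.09474.
\bibitem{Lieu} S.~Lieu, Y.-J.~Liu and A.~V.~Gorshkov. Candidate for a passively protected quantum memory in two dimensions. \emph{Phys. Rev. Lett.} 133, 030601, 2024.
\bibitem{GKP} D.~Gottesman, A.~Kitaev and J.~Preskill. Encoding a qubit in an oscillator. \emph{Phys. Rev. A} 64, 012310, 2001.
\bibitem{Sellem} L.-A.~Sellem, A.~Sarlette, Z.~Leghtas, M.~Mirrahimi, P.~Rouchon and P.~Campagne-Ibarcq. Dissipative protection of a GKP qubit in a high-impedance superconducting circuit driven by a microwave frequency comb. arXiv:2304.01425.
\bibitem{Nathan} F.~Nathan, L.~O'Brien, K.~Noh, M.~H.~Matheny, A.~L.~Grimsmo, L.~Jiang and G.~Refael. Self-correcting GKP qubit and gates in a driven-dissipative circuit. arXiv:2405.05671.
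\bibitem{Robin} R.~Robin, P.~Rouchon and L.-A.~Sellem. Stabilization of finite-energy grid states of a quantum harmonic oscillator by reservoir engineering with two dissipation channels. arXiv:2604.13529.
\bibitem{Puri} S.~Puri et al. Stabilized cat in a driven nonlinear cavity: a fault-tolerant error syndrome detector. \emph{Phys. Rev. X} 9, 041009, 2019.
\bibitem{Weigand} D.~J.~Weigand and B.~M.~Terhal. Realizing modular quadrature measurements via a tunable photon-pressure coupling in circuit QED. \emph{Phys. Rev. A} 101, 053840, 2020.
\bibitem{Cheung} B.~C.~H.~Cheung, L.~B.~Kristensen, F.~Nathan and M.~Kastoryano. Subsystem self-correction of the GKP qubit. arXiv:2609.07702.
\bibitem{LangFirsov} I.~G.~Lang and Yu.~A.~Firsov. Kinetic theory of semiconductors with low mobility. \emph{Sov. Phys. JETP} 16, 1301, 1963.
\bibitem{Sorensen} A.~S{\o}rensen and K.~M{\o}lmer. Entanglement and quantum computation with ions in thermal motion. \emph{Phys. Rev. A} 62, 022311, 2000.
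\bibitem{KLV} E.~Knill, R.~Laflamme and L.~Viola. Theory of quantum error correction for general noise. \emph{Phys. Rev. Lett.} 84, 2525, 2000.
\bibitem{Lescanne} R.~Lescanne et al. Exponential suppression of bit-flips in a qubit encoded in an oscillator. \emph{Nature Physics} 16, 509, 2020.
\bibitem{Phillips} R.~S.~Phillips. Dissipative operators and hyperbolic systems of partial differential equations. \emph{Trans. Amer. Math. Soc.} 90, 193, 1959.
\bibitem{Davies} E.~B.~Davies. Quantum dynamical semigroups and the neutron diffusion equation. \emph{Rep. Math. Phys.} 11, 169, 1977.
\bibitem{SHW} I.~Siemon, A.~S.~Holevo and R.~F.~Werner. Unbounded generators of dynamical semigroups. \emph{Open Syst. Inf. Dyn.} 24, 1740015, 2017.
\end{thebibliography}

\appendix

\section{Weighted estimates and truncation}\label{app:trunc}

The computations in this appendix take place on the linear span of the displaced Fock vectors $D(\xi)\ket{k_0,k_1,k_2}$. This space consists of Schwartz vectors, is invariant under $U$, $P$ and every $\cA_q$, and lies in the domain of every weight used below. Expressions such as $\cG^*(\Theta)$ are understood as quadratic forms on it.

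We write $\av O=\braket{\psi|O|\psi}$, and $\|\psi\|_\Theta^2=\av\Theta$ for $\Theta\ge0$. All estimates for vectors $\psi\in\ran P$ remain valid with an auxiliary system. They therefore apply to $\sigma(t)$ through a purification.

\subsection{Stability of the weights}

Besides \eqref{eq:WS}, where we always have $K\le R$, we use the weights
\[
E_j=e^{N_j}\quad(j=1,2),\qquad F=\sum_{k\ge0}\frac{b_0^{\dagger k}b_0^k}{(k!)^2}=\phi(N_0),\qquad\phi(m)=\sum_{k\ge0}\binom mk\frac1{k!}.
\]
Pascal's rule gives $\phi(m)\le\phi(m+1)\le2\phi(m)$. Also $F\ge1+N_0$.

\begin{lem}\label{lem:stable}
Let $\Theta$ be one of $I$, $E_j$, $F$ and $(N_0+1)S_j$, and let $O\in\cA_q$. For large $n$ and all $\psi\in\ran P$,
\[
\|O\psi\|_\Theta\le C'n^q\|\psi\|_\Theta,
\]
where $C'$ depends only on $\Lambda$ and on the bounds in the definition of $\cA_q$.
\end{lem}

\begin{proof}
It suffices to treat one term $D(\xi)\Pi\,\mathsf m$. The parities commute with $\Theta$. The displacement commutes with $E_j$ and $S_j$, and it has norm at most $1+|\xi|$ for the weight $N_0+1$. Moreover,
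\[
\frac{b_0^k}{k!}D(\xi)=D(\xi)\sum_{i=0}^k\frac{\xi^{k-i}}{(k-i)!}\frac{b_0^i}{i!},
\]
so Young's convolution inequality gives $\|D(\xi)\varphi\|_F\le e^{|\xi|}\|\varphi\|_F$.

For large $n$, applying the factors of $\mathsf m$ one at a time keeps the vector in the region $N_0\le(2\Lambda n)^2$, $N_1,N_2\le2\Lambda n$. We claim that, on this region and for the norm $\|\cdot\|_\Theta$, each factor from mode $0$ has norm $\Or(n)$ and each other factor has norm $\Or(\sqrt n)$.

The weights $E_j$, $F$, $N_0+1$ and $N_j+1$ change by a bounded ratio between neighboring Fock states, so the claim holds for them. The only remaining case is the action of $b_j$ and $b_j^\dagger$ on the weight $S_j$. Dropping the index, we have
\[
R^{-k}M^kb=b\,R^{-k}M^k,\qquad R^{-k}M^kb^\dagger=b^\dagger R^{-k}M^k+\frac{2k}R\,b\,R^{-(k-1)}M^{k-1}.
\]
The operator $M$ does not raise the photon number, $2k/R\le2$, and $k+1\le2k$ for $k\ge1$. Summing the squared norms over $k$ proves the claim.
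\end{proof}

If $0\le\Theta'\le\Theta$, the Cauchy--Schwarz inequality gives $|\av{O'\Theta'O}|\le\|O'^\dagger\psi\|_\Theta\|O\psi\|_\Theta$. Hence, for $\Theta$ as in the lemma and $\psi\in\ran P$,
\begin{equation}\label{eq:crude}
|\av{\cR^*(\Theta')}|\le C_2n^2\av\Theta,\qquad|\av{\cE^*(\Theta')}|\le C_d\,\varepsilon_d\av\Theta\le\tfrac18\av\Theta .
\end{equation}
Here $C_2\ge1$ depends only on $\Lambda$, and the last inequality holds by the choice of $\varepsilon_d$.

We will also use the following identity. Let $O$ be a symmetric operator on mode $j\in\{1,2\}$. It commutes with $u_j$, so expanding $\cL[L]^*(O)=\frac12(L^\dagger[O,L]+[L^\dagger,O]L)$ gives
\begin{equation}\label{eq:drive}
\cL[\hat L_j]^*(O)=\cL[b_j^2]^*(O)+\alpha^2\Re\big(u_j^{\dagger2}\,[O,b_j^{\dagger2}]\big).
\end{equation}
In the same way, $\cL[\hat b_j]^*(O)=\cL[b_j]^*(O)$ and $\cL[\hat b_j^\dagger]^*(O)=\cL[b_j^\dagger]^*(O)$. If $O$ commutes with $\Pi_j$, then it commutes with all jump operators of $\cR$ that belong to the other cat, and these do not contribute to $\cR^*(O)$.

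\subsection{Proof of Proposition~\ref{prop:trunc}}

Write $\cG(\sigma)=G\sigma+\sigma G^\dagger+\sum_iA_i\sigma A_i^\dagger$ and $Q=I-P$. The truncated generator has the same form, with $PGP$ and $PA_iP$, so $\sigma(t)\ge0$. Moreover, $Q\cG(\sigma)Q=\sum_iQA_i\sigma A_i^\dagger Q\ge0$. For every $\Theta\ge0$ that is diagonal in the Fock basis, it follows that
\begin{equation}\label{eq:diag}
\frac d{dt}\tr[\Theta\sigma]\le\tr[\cG^*(\Theta)\sigma].
\end{equation}
Taking $\Theta=I$ gives $\tr\sigma\le1$.

\emph{The cat modes.} The operators $b_0$ and $\hat b_0$ commute with $E_j$. Dropping the index, we have
\[
\cL[b^2]^*(E)=-(1-e^{-2})N(N-1)E,\qquad[E,b^{\dagger2}]=(e-e^{-1})E^{1/2}b^{\dagger2}E^{1/2},
\]
and $\Re(u^{\dagger2}b^{\dagger2})\le N+1$. Loss contributes a non-positive term, dephasing contributes zero, and gain contributes at most $(e-1)(N+1)E$. By \eqref{eq:drive},
\[
\cR^*(E)\le\Big(-\tfrac12N(N-1)+(3\alpha^2+2)(N+1)\Big)E\le-2E+e^{C_0n}.
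\]
The second inequality holds because the bracket is below $-2$ once $N$ exceeds a fixed multiple of $n$. The constant $C_0\ge2$ does not depend on $\Lambda$.

The four vectors $\ket0\ket{\pm\beta}\ket{\pm\beta}$ are almost orthonormal, so $\tr[E_j\rho]\le Ce^{(e-1)n}\le e^{C_0n}$. Now \eqref{eq:crude} and \eqref{eq:diag} give $\tr[E_j\sigma(t)]\le e^{C_0n}$ for all $t$. We fix $\Lambda$ so that $2^\Lambda\ge e^{C_0+4}$.

\emph{The auxiliary mode.} From $\cL[b_0]^*(b_0^{\dagger k}b_0^k)=-k\,b_0^{\dagger k}b_0^k$ we get $\cL[b_0]^*(F-1)\le-(F-1)$. Let $y=\tr[(F-1)\sigma]$, so that $y(0)=0$. For $\gamma_*\ge2(C_2+1)$, \eqref{eq:crude} and \eqref{eq:diag} give
\[
\dot y\le-\gamma y+\tfrac12\gamma_*n^2(y+1)\le-\tfrac12\gamma y+\tfrac12\gamma_*n^2 .
\]
Hence $\tr[N_0\sigma]\le y\le\gamma_*n^2/\gamma\le1$.

\emph{The residual.} We have $\phi(m)\ge(m/k^2)^k$ for $1\le k\le m$. With $m=(\Lambda n)^2$ and $k=\Lambda n/2$, this gives $\phi(m)\ge2^{\Lambda n}$. Therefore
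\[
Q\le2^{-\Lambda n}(E_1+E_2+F).
\]
By Lemma~\ref{lem:stable} and the bounds just proved, every $O\in\cA_q$ satisfies $\|O\|_\sigma\le C'n^q$ and $\|QO\|_\sigma\le2C'n^qe^{-2n}$. Furthermore,
\[
\|O\sigma O'-PO\sigma O'P\|_1\le\|QO\|_\sigma\|O'^\dagger\|_\sigma+\|O\|_\sigma\|QO'^\dagger\|_\sigma .
\]
The term $\gamma\cL[b_0](\sigma)$ is supported on $\ran P$ and does not contribute to $r$. We apply the last inequality to the terms of $(N_0+1)(\cR+\cE)(\sigma)$, noting that $N_0+1\in\cA_2$ commutes with $P$. This gives $\|(N_0+1)r\|_1\le C_dn^4e^{-2n}\le e^{-n}$.

The bound on $Q$ also gives
\begin{equation}\label{eq:init}
\|\rho-P\rho P\|_1\le2\tr[Q\rho]^{1/2}\le e^{-n}.
\end{equation}
Finally, $\sigma(t)$ stays in a finite-dimensional subspace of the domain of the generator. Duhamel's formula therefore applies:
\[
e^{t\cG}(\sigma(0))-\sigma(t)=\int_0^te^{(t-s)\cG}(r(s))\,ds .
\]
Since $e^{t\cG}$ contracts the trace norm, the last assertion follows.\qed

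\section{Adiabatic elimination with exponential weights}\label{app:conf}

In this appendix we prove Proposition~\ref{prop:conf}. Put $B=8(2\Lambda+1)$, and fix $0<\delta\le1/256$ so small that
\begin{equation}\label{eq:delta}
B^{2K}\le e^{n/16}.
\end{equation}
We fix $j\in\{1,2\}$ and drop this index from $b,N,M,W,S,u$. Note that $M/R$ has norm at most $B$ on the subspace $N\le2\Lambda n$.

\subsection{The drift inequality}

\begin{lem}\label{lem:drift}
If $\kappa_*$ is small enough, there is an absolute constant $C_1$ such that, for all $\psi\in\ran P$ with $\|\psi\|\le1$,
\[
\av{\cR^*(W)}\le-\tfrac12\av S+C_1\av{N_0S}+2\Lambda n .
\]
\end{lem}

\begin{proof}
Let $T_k=R^{-k}M^k$ and $\psi_k=T_k\psi\in\ran P$, with $T_k=0$ for $k<0$. Put $s_k=\|\psi_k\|_{N+1}$ and $s_k'=\|b_0\psi_k\|_{N+1}$. Then
\[
\av S=\sum_{k=0}^K(k+1)s_k^2,\qquad\av{N_0S}=\sum_{k=0}^K(k+1)s_k'^2 .
\]
By the Cauchy--Schwarz inequality, the sums $\sum_{k\le K}k\,s_ks_{k-1}$ and $\sum_{k\le K}(k-1)s_ks_{k-2}$ are at most $\av S$. We repeatedly use
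\[
|\langle\varphi,b^2\varphi'\rangle|=|\langle b^\dagger\varphi,b\varphi'\rangle|\le\|\varphi\|_{N+1}\|\varphi'\|_{N+1},
\]
together with $n/R=8$, $k/R\le8\delta\le1$, and the commutators
\begin{gather*}
[M^k,b^\dagger]=2k\,bM^{k-1},\qquad[M^k,N]=2k\,b^2M^{k-1},\\
[M^k,b^{\dagger2}]=k(4N+2)M^{k-1}+4k(k-1)b^2M^{k-2}.
\end{gather*}

\emph{Step 1: the ideal dissipator.} Since $\cL[M]^*(O)=\Re([M^\dagger,O]M)$,
\[
\av{\cL[M]^*(T_k^\dagger T_k)}=-k\langle\psi_k,(4N+2)\psi_k\rangle-\frac{4k(k-1)}R\Re\langle\psi_k,b^2\psi_{k-1}\rangle .
\]
This is at most $-2ks_k^2+32\delta\,k\,s_ks_{k-1}$. We sum over $k$, using $2k\ge k+1$ for $k\ge1$ and $s_0^2\le2\Lambda n$:
\begin{equation}\label{eq:ideal}
\av{\cL[M]^*(W)}\le-\tfrac78\av S+2\Lambda n .
\end{equation}

\emph{Step 2: the adiabatic error.} Let $v=e^\pi u^{\dagger2}-1$, an operator on mode $0$. By \eqref{eq:drive},
\[
(\cL[\hat L_j]-\cL[M])^*(O)=n\Re\big(v[O,b^{\dagger2}]\big).
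\]
For $O=T_k^\dagger T_k$, the expectation of the right-hand side equals
\[
8k\Re\langle\psi_k,v(4N+2)\psi_{k-1}\rangle+\frac{32k(k-1)}R\Re\langle\psi_k,vb^2\psi_{k-2}\rangle .
\]
We have $\|v\|_\infty\le25$, and $\braket{0|v|0}=0$ by \eqref{eq:DW}. Since $I-\ket0\!\bra0\le N_0$, this implies
\begin{equation}\label{eq:v}
|\langle\varphi,v\varphi'\rangle|\le25\big(\|b_0\varphi\|\|\varphi'\|+\|\varphi\|\|b_0\varphi'\|\big).
\end{equation}
As $v$ commutes with $b$ and $b^\dagger$, the expectation above is at most
\[
Ck\,(s_k's_{k-1}+s_ks_{k-1}')+C(k-1)(s_k's_{k-2}+s_ks_{k-2}').
\]
Summing over $k$ gives
\begin{equation}\label{eq:adiab}
\av{(\cL[\hat L_j]-\cL[M])^*(W)}\le C\av S^{1/2}\av{N_0S}^{1/2}\le\tfrac14\av S+C_1\av{N_0S}.
\end{equation}

\emph{Step 3: noise on the cat modes.} Since $W$ commutes with $\Pi_j$, the other cat does not contribute. For loss and gain on mode $j$,
\begin{align*}
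\av{\cL[b]^*(T_k^\dagger T_k)}&=-\frac{2k}R\Re\langle\psi_k,b^2\psi_{k-1}\rangle,\\
\av{\cL[b^\dagger]^*(T_k^\dagger T_k)}&=\frac{2k}R\Re\langle\psi_k,b^2\psi_{k-1}\rangle+\frac{4k^2}{R^2}\|b\psi_{k-1}\|^2 .
\end{align*}
For dephasing, $\cL[N]^*(O)=-\frac12[[O,N],N]$ gives
\[
\av{\cL[N]^*(T_k^\dagger T_k)}=\frac{4k^2}{R^2}\|b^2\psi_{k-1}\|^2-\frac{4k}R\Re\langle\psi_k,b^2\psi_{k-1}\rangle-\frac{4k(k-1)}{R^2}\Re\langle\psi_k,b^4\psi_{k-2}\rangle .
\]
On $\ran P$ we have $\|b^2\psi_{k-1}\|^2\le\Lambda n\,s_{k-1}^2$ and $|\langle\psi_k,b^4\psi_{k-2}\rangle|\le\Lambda n\,s_ks_{k-2}$. Since $kn/R^2\le8$, each of the three expressions sums over $k$ to at most $C\av S$ in absolute value.

\emph{Step 4: noise on the auxiliary mode.} We can write $\hat b_0=\mu N+A$, where $|\mu|^2=\pi/2$ and $A$ acts on the other two modes. For an operator $O$ on mode $j$, expanding the dissipator gives
\begin{equation}\label{eq:aux}
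\cL[\hat b_0]^*(O)=\tfrac\pi2\cL[N]^*(O)+i\Omega_j[O,N],\qquad\cL[\hat b_0^\dagger]^*(O)=\tfrac\pi2\cL[N]^*(O)-i\Omega_j[O,N],
\end{equation}
where $i\Omega_j=\frac12(\mu A^\dagger-\bar\mu A)$. Explicitly,
\[
\Omega_1=-\tfrac12(\sqrt\pi\,p+\pi J_2),\qquad\Omega_2=\tfrac12(\sqrt\pi\,x+\pi J_1).
\]
The operator $\Omega_j$ commutes with mode $j$ and has norm at most $Cn$ on $\ran P$. Hence
\[
\big|\av{\Omega_j[T_k^\dagger T_k,N]}\big|\le\frac{4k}R\,\big|\langle b^\dagger\psi_k,\Omega_jb\,\psi_{k-1}\rangle\big|\le Ck\,s_ks_{k-1}.
\]

Steps 3 and 4 show that $\av{\cK^*(W)}\le C\kappa_*\av S$, which is at most $\frac18\av S$ for small $\kappa_*$. Adding \eqref{eq:ideal} and \eqref{eq:adiab} finishes the proof.
\end{proof}

\subsection{The corrected Lyapunov function}

\begin{lem}\label{lem:lyap}
If $\gamma_*$ is large enough, then $\tr[W\sigma(t)]\le9\Lambda n$ for all $t\ge0$.
\end{lem}

\begin{proof}
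Let $\lambda=C_1+\frac12$, take $\gamma_*\ge8\lambda C_2$, and set
\[
\Psi=W+\frac\lambda\gamma N_0S,\qquad\Theta=(N_0+1)S .
\]
Then $0\le W\le\Psi\le\Theta$ and $\gamma\cL[b_0]^*(\Psi)=-\lambda N_0S$. We apply Lemma~\ref{lem:drift} to $\cR^*(W)$, and \eqref{eq:crude} to $\cR^*(N_0S)$ and $\cE^*(\Psi)$. For $\psi\in\ran P$ with $\|\psi\|\le1$, this gives
\[
\av{\cG^*(\Psi)}\le\Big(-\frac12+\frac{\lambda C_2n^2}\gamma+\frac18\Big)\av\Theta+2\Lambda n\le-\frac14\av\Psi+2\Lambda n .
\]

The weight $\Psi$ is not diagonal in the Fock basis, so we estimate the residual directly. For large $n$, $r$ is supported on $N\le2\Lambda n$. The operator $\Psi$ commutes with $N_0$, and $0\le\Psi(N_0+1)^{-1}\le S$. By \eqref{eq:delta}, the compression of $S$ to $N\le2\Lambda n$ has norm at most $(K+1)^2(2\Lambda n+1)B^{2K}\le e^n$. Proposition~\ref{prop:trunc} then gives $|\tr[\Psi r]|\le1$. Thus
\[
\frac d{dt}\tr[\Psi\sigma]\le-\frac14\tr[\Psi\sigma]+2\Lambda n+1 .
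\]

It remains to bound the initial value. A unit vector $\psi$ in the support of $\rho$ satisfies $b_0\psi=M\psi=0$, and $\|Q\psi\|\le e^{-n}$ by \eqref{eq:init} applied to $\ket\psi\!\bra\psi$. Since $M$ preserves $\ran P$, we have $MP\psi=-PMQ\psi$. Also $\|PM\|_\infty\le BR$. Therefore $\|T_kP\psi\|\le B^ke^{-n}$ for $k\ge1$, and \eqref{eq:delta} gives $\tr[\Psi\sigma(0)]\le2$. Gr\"onwall's inequality now yields $\tr[\Psi\sigma(t)]\le8\Lambda n+4\le9\Lambda n$.
\end{proof}

\subsection{From the Lyapunov function to position space}

\begin{lem}\label{lem:strip}
For all $\psi\in\ran P$,
\[
\|\chi_j\psi\|\le e^{\sqrt{n/8}}\big(2^{-K}\|\psi\|_W+e^{-n/16}\|\psi\|\big).
\]
\end{lem}

\begin{proof}
We use the position representation of mode $j$, with coordinate $y$. Let $\tau=\sqrt{n/8}\ge1$ and $\omega(y)=e^{-\tau|y|}$. Then $\sqrt2(b-\beta)=\partial_y+y-4\tau$. For a Schwartz vector $\varphi$, integration by parts gives
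\begin{align*}
-\sqrt2\Re\langle\omega\varphi,\omega(b-\beta)\varphi\rangle&=\int\Big(4\tau-y+\frac{\omega'}\omega\Big)\omega^2|\varphi|^2\\
&\ge2\tau\|\omega\varphi\|^2-\int(|y|-\tau)_+\,\omega^2|\varphi|^2 .
\end{align*}
Since $(|y|-\tau)_+\,\omega(y)\le e^{-\tau^2}$, the last integral is at most $e^{-n/8}\|\omega\varphi\|\|\varphi\|$. Dividing by $2\tau\|\omega\varphi\|$, we find
\[
\|\omega\varphi\|\le\frac2\beta\|\omega(b-\beta)\varphi\|+e^{-n/8}\|\varphi\| .
\]
By reflection, the same inequality holds with $b+\beta$.

We apply these two inequalities alternately, $2K$ times in total. The operators $\frac2\beta(b\pm\beta)$ preserve $\ran P$ and have norm at most $B$ there. Their product is $4M/n=M/(2R)$. Hence
\[
\|\omega\psi\|\le2^{-K}\|T_K\psi\|+e^{-n/8}\sum_{i=0}^{2K-1}B^i\|\psi\|\le2^{-K}\|\psi\|_W+e^{-n/16}\|\psi\|,
\]
where we used \eqref{eq:delta}. Finally, $\chi_j\le e^\tau\omega$.
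\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Lemmas~\ref{lem:lyap} and \ref{lem:strip} give
\[
\|\chi_j\|_{\sigma(t)}\le e^{\sqrt{n/8}}\big(2^{-K}\sqrt{9\Lambda n}+e^{-n/16}\big).
\]
Since $K=\lfloor\delta n\rfloor$, $\ln2>1/2$ and $\delta/2<1/16$, this is at most $e^{-\delta n/2}$ for large $n$.
\end{proof}

\section{The photon number}\label{app:energy}

We prove Theorem~\ref{thm:main}(iii), with the subnormalized state $U\sigma(t)U^\dagger$. Its distance from the true state is bounded in Proposition~\ref{prop:trunc}. Each cat mode has at most $\Lambda n$ photons, and
\begin{equation}\label{eq:N0}
\hat N_0=\hat b_0^\dagger\hat b_0\le2N_0+\pi(J_1^2+J_2^2).
\end{equation}
This gives the bound $Cn^2$.

Now let $\gamma\ge\gamma_*n^4$, and let $\psi$ purify $\sigma(t)$. Then $\|b_0\psi\|\le1/n$ by Proposition~\ref{prop:trunc}. Put $m_j=\|M_j\psi\|^2$. From $b_j^2+b_j^{\dagger2}\le2N_j+1$ we get
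\begin{equation}\label{eq:J}
J_j^2\le M_j^\dagger M_j+N_j+n .
\end{equation}
By \eqref{eq:N0}, it therefore suffices to show that $m_1+m_2\le Cn$.

We first show that small photon numbers are negligible. In the notation of Appendix~\ref{app:conf}, let $e_{k,l}=\|1_{N\le l}\,\psi_k\|$. The identity $\psi_k=b^2\psi_k/n-\psi_{k+1}/8$ gives
\[
e_{k,l}\le\tfrac12e_{k,l+2}+\tfrac18e_{k+1,l}\qquad\text{whenever }l+2\le n/2 .
\]
Iterating $K-1$ times and using Lemma~\ref{lem:lyap}, we get $e_{1,n/4}\le(5/8)^{K-1}\sqrt{9\Lambda n}$. Hence, for large $n$,
\[
\av{\cL[M]^*(M^\dagger M)}=-\av{M^\dagger(4N+2)M}\le-n\big(m_j-R^2e_{1,n/4}^2\big)\le-n\,m_j+1 .
\]

The other contributions to $\dot m_j$ are bounded using the proof of Lemma~\ref{lem:drift} with $k=1$.
\begin{itemize}
\item By \eqref{eq:v}, the adiabatic error is at most $Cn^3\|b_0\psi\|\le Cn^2$.
\item The terms $\cL[b]$, $\cL[b^\dagger]$ and $\cL[N]$ contribute at most $Cn^2$, since $M$, $b^2$ and $N$ have norm at most $Cn$ on $\ran P$.
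\item The terms with $\Omega_j$ in \eqref{eq:aux} contribute at most $C\kappa_*n\sqrt{m_j}\,\|\Omega_j\psi\|$. By \eqref{eq:J}, this is at most $C\kappa_*n(n+m_1+m_2)$.
\item Since $M^\dagger M\in\cA_2$, the map $\cE$ contributes at most $C_d\varepsilon_dn^2$, which is at most $n^2$ for small $\varepsilon_d$. The residual contributes at most $Cn^2e^{-n}$.
\end{itemize}
For small $\kappa_*$ we conclude that
\[
\frac d{dt}(m_1+m_2)\le-\frac n2(m_1+m_2)+Cn^2 .
\]
Initially $m_j\le(BRe^{-n})^2\le1$, as shown in the proof of Lemma~\ref{lem:lyap}. Hence $m_1+m_2\le Cn$ at all times.\qed

\section{Existence of the dynamics}\label{app:exist}

We use two standard results. First, every densely defined dissipative operator on a Hilbert space extends to the generator of a contraction semigroup \cite{Phillips}. Second, suppose that $G$ generates a contraction semigroup and that operators $A_i$ on $\operatorname{dom}G$ satisfy $\sum_i\|A_i\psi\|^2\le-2\Re\langle\psi,G\psi\rangle$. Then there is a strongly continuous semigroup of completely positive, trace non-increasing maps whose generator acts as
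\[
\ket\psi\!\bra\varphi\mapsto\ket{G\psi}\!\bra\varphi+\ket\psi\!\bra{G\varphi}+\sum_i\ket{A_i\psi}\!\bra{A_i\varphi}
\]
for all $\psi,\varphi\in\operatorname{dom}G$. This is the minimal semigroup \cite{Davies,SHW}.

Let $H$ and $A_i$ be the polynomial Hamiltonian and jump operators of $\cG$. On Schwartz space, the operator $-iH-\frac12\sum_iA_i^\dagger A_i$ is dissipative. Let $G$ be an extension given by the first result. The form $-2\Re\langle\psi,G\psi\rangle$ is non-negative on $\operatorname{dom}G$, and defines a Hilbert space after taking the quotient and the completion. The map $\psi\mapsto(A_i\psi)_i$ is an isometry on the image of Schwartz space in this Hilbert space. Extend it by continuity to the closure of that image, and by zero to the orthogonal complement. The extended operators satisfy the hypothesis of the second result, which provides a semigroup $e^{t\cG}$ of the required kind.

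\end{document}
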